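# Inequalities for the Mean Integrated Squared Error of Multivariate Kernel Density Estimators with Data-Driven Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonrandom bandwidth and a symmetric nonnegative kernel, the actual error of a kernel density estimator is less than its asymptotic error AMISE. We ask whether this remains true when the bandwidth is computed from the sample. For sufficiently regular spherical unimodal kernels, a selector is constructed whose risk is less than the minimum of AMISE for all densities with square integrable second derivatives, once the sample size exceeds a number depending only on the kernel and the dimension $d$. Least squares cross-validation over all bandwidth matrices has the same property if $d\ge3$. With the normal kernel it has this property if and only if $d\ne2$. With the Epanechnikov kernel it fails for $d=1$.

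*Key words:* Density estimation, bandwidth matrix, cross-validation, mean integrated squared error, oracle inequality, empirical characteristic function

## 1. Introduction

The mean integrated squared error (MISE) of a kernel estimator with a symmetric nonnegative kernel lies below its asymptotic approximation AMISE, for every sample size $n$ and every bandwidth $H$. In one dimension this goes back to Marron and Wand (1992) and Wand and Jones (1995), and sharper bounds are due to Glad et al. (2007). Ushakov and Ushakov (2009) proved the multivariate inequality, with an additional negative term, and proposed such bounds as a tool for choosing the bandwidth.

All these inequalities concern a nonrandom $H$. They show that a person who knows the density can keep the risk below $\min_H\mathrm{AMISE}(H)$. A statistician has to use a data-driven matrix $\hat H$, and the risk is then the expectation of the integrated squared error (ISE) at $\hat H$; see Jones (1991), and Byholt and Hjort (1996) for exact calculations under normality. Is it still true that

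$$\mathrm E\,\mathrm{ISE}(\hat H)<\min_H\mathrm{AMISE}(H)\,?\tag{1}$$

We say that a selector has *property* (P) if (1) holds for all densities with square integrable second derivatives and all $n\ge n_0$, where $n_0$ depends only on the dimension and the kernel. No bounds on the scale, the tails or the derivatives of the density are allowed.

Cross-validation is asymptotically optimal for each bounded density (Stone, 1984). Finite-sample oracle inequalities were obtained by Dalelane (2005), Goldenshluger and Lepski (2011), Lacour et al. (2017) and, for full bandwidth matrices, Varet et al. (2019). They have a factor greater than one or an additive remainder, and do not determine the sign in (1). The closest work is that of Hall and Marron (1987), who found the limit behaviour of the excess ISE of cross-validation for a fixed smooth univariate density. Duong and Hazelton (2005) give rates for cross-validated matrices. The Hall–Marron excess has order $1/n$, exactly the order of the gap between AMISE and MISE. So (1) depends on constants, and (P) requires these constants uniformly in the density.

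In this work, a uniform second order bound for the risk of unrestricted cross-validation is obtained, and it is shown to be exact for smooth densities. It implies that cross-validation has property (P) for $d\ge3$, while for $d\le2$ it may fail. A modification having property (P) in every dimension is also given. The linearization is in the spirit of Hall and Marron, and the modification uses the truncated empirical characteristic function, an idea of Chiu (1991).

## 2. Main results

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $R^d$. Write $|H|$ for the determinant, $\|\cdot\|$ for Euclidean and operator norms, and $R(g)=\int g^2$. For a positive definite matrix $H$ put

$$K_H(x)=|H|^{-1/2}K(H^{-1/2}x),\qquad f_n(x;H)=\frac1n\sum_jK_H(x-X_j),$$

$\mathrm{ISE}(H)=\int(f_n-f)^2$ and $\mathrm{MISE}(H)=\mathrm E\,\mathrm{ISE}(H)$. Two conditions are used.

(i) $f$ has square integrable weak second derivatives.

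(ii) $K(x)=k(\|x\|)$ is a probability density with covariance matrix $I$. The function $k$ is continuous and nonincreasing. Outside a finite set it is twice continuously differentiable, with $|k'(r)|+|k''(r)|\le C(1+r)^{-d-6}$.

After scaling, the normal, Epanechnikov, biweight and triweight kernels satisfy (ii).

Let $\varphi$ and $\psi$ be the characteristic functions of $f$ and $K$, and let $d\nu=(2\pi)^{-d}|\varphi(t)|^2dt$. Put

$$B(H)=\int(1-\psi(H^{1/2}t))^2d\nu,\qquad Q(H)=\int(t^THt)^2d\nu,\qquad V(H)=\frac{R(K)}{n|H|^{1/2}}.$$

By the Parseval identity,

$$\mathrm{MISE}(H)=B(H)+V(H)-\frac1n\int\psi^2(H^{1/2}t)\,d\nu,\qquad \mathrm{AMISE}(H)=\tfrac14Q(H)+V(H).\tag{2}$$

AMISE is strictly convex and has a unique minimizer $H_0$. Denote

$$D_n(f)=\mathrm{AMISE}(H_0)-\mathrm{MISE}(H_0).$$

For an even function $g$ let $T(g)=\frac1{n(n-1)}\sum_{i\ne j}g(X_i-X_j)$. The least squares cross-validation criterion is

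$$\mathrm{CV}(H)=R(f_n(\cdot\,;H))-2T(K_H).$$

Its expectation is $\mathrm{MISE}(H)-R(f)$. Let $\tilde H$ be any measurable global minimizer of CV over all positive definite matrices.

On symmetric matrices $A$ define the quadratic forms $S(A)=\mathrm{tr}^2A+2\,\mathrm{tr}A^2$,

$$M(A)=R(K)\left[\frac d2\cdot\frac{Q(H_0^{1/2}AH_0^{1/2})}{Q(H_0)}+\frac{S(A)}4\right],\qquad J(A)=\frac1{(2\pi)^d}\int(1-\psi^2)(t^TA\nabla\psi)^2dt.$$

Put $\Lambda(f)=\sum_jJ(A_j)$, where $\{A_j\}$ is a basis orthonormal with respect to $M$. This number does not depend on $n$. Since $M\ge R(K)S/4$, it is bounded uniformly in $f$.

**Theorem 1.** *Let condition* (ii) *hold. There exist $n_0$ and $\varepsilon_n\to0$, depending only on $d$ and $K$, such that for all $n\ge n_0$ and all $f$ satisfying* (i), *$\tilde H$ exists almost surely and*

$$\mathrm E\,\mathrm{ISE}(\tilde H)\le\mathrm{MISE}(H_0)+\Lambda(f)\frac{R(f)}n+\varepsilon_nD_n(f).\tag{3}$$

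*If, in addition,*

$$D_n(f)\le n^{-1/13}\mathrm{AMISE}(H_0),\tag{4}$$

*then the opposite inequality holds with $-\varepsilon_n$ in place of $\varepsilon_n$.*

Since $K$ is spherical, the substitution $X_j\to AX_j$, $H\to AHA^T$ multiplies ISE, CV, AMISE and $R(f)$ by the same factor. In the proofs of this section we therefore assume that $H_0=I$. Differentiating AMISE at $I$ gives

$$n\int\|t\|^2\,t^TAt\,d\nu=R(K)\,\mathrm{tr}A,\qquad n\int\|t\|^4d\nu=dR(K).\tag{5}$$

Thus $n\,\mathrm{AMISE}(I)=(1+d/4)R(K)$, and $M$ is the Hessian of $n\,\mathrm{AMISE}$ at $I$.

Below, $n$ is large, and **all constants $c,C>0$ and all $O$ and $o$ terms are uniform in $f$**. Denote

$$\rho=R(f),\qquad\Gamma(H)=n[\mathrm{AMISE}(H)-\mathrm{MISE}(H)],\qquad\gamma=\Gamma(I),$$

$$m(H)=1+n\,\mathrm{MISE}(H),\qquad \mathcal K(a)=\{H:I/a\le H\le aI\},\qquad\ell=\log^4n,\qquad\delta=\ell n^{-1/10}.$$

An event is called *good* if its complement has probability $O(n^{-j})$ for every $j$. We need four lemmas.

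**Lemma 1.**

(a) *$\rho\le Cn^{-d/(d+4)}$ and $\int\|t\|^2d\nu\le Cn^{-1/2}$.*

(b) *$\rho\le(1+o(1))\gamma$, $\ n\int\|t\|^4\min(\|t\|^2,1)\,d\nu\le C\gamma$, and $\gamma\ge cn^{-1/3}$.*

(c) *For fixed $a$, $|\Gamma(H)-\Gamma(H')|\le C\gamma\|H-H'\|$ on $\mathcal K(a)$.*

(d) *If* (4) *holds and $m(H)\le C$, then $H\in\mathcal K(a)$ for a constant $a$.*

**Proof.** (a) By (5) and $|\varphi|\le1$, we have $\rho\le Cs^d+Cs^{-4}/n$ for every $s>0$. Take $s=n^{-1/(d+4)}$. The second bound follows from the Cauchy–Schwarz inequality.

(b) Let $Y$ be a coordinate of a vector with density $K$, so that $\psi(t)=\mathrm E\cos(\|t\|Y)$. Put $p_\pm(x)=x^2/2\pm(1-\cos x)$ and $q(r)=\mathrm Ep_-(rY)\,\mathrm Ep_+(rY)$. By (2),

$$\Gamma(H)=\int\left[nq(\|H^{1/2}t\|)+\psi^2(H^{1/2}t)\right]d\nu.\tag{6}$$

We have $p_-(x)\ge c\min(x^4,x^2)$, $p_+(x)\ge x^2/2$ and $|xp_\pm'(x)|\le Cp_\pm(x)$. Also $\mathrm EY^4<\infty$. Hence

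$$cr^4\min(r^2,1)\le q(r)\le Cr^6,\qquad|rq'(r)|\le Cq(r).\tag{7}$$

This gives the second assertion. For $H=I$, the integrand in (6) is at least $1-n^{-2/7}$ if $\|t\|\le n^{-1/7}$, and at least $cn^{1/7}$ otherwise. This gives the first. Splitting the last integral in (5) at $\|t\|=n^{-1/6}$, we get $dR(K)\le n^{1/3}\rho+Cn^{1/3}\gamma$, which gives the third.

(c) By (7), the first summand in (6) changes by at most $C\|H-H'\|\,nq(\|t\|)$. The second changes by at most $\|H-H'\|\,\|t\|^2$. Integrate and use (a) and (b).

(d) By (2), $nB(H)+nV(H)\le m(H)$, so $|H|\ge c$. Let $\lambda=\mathrm{tr}H$. By (5) and the Cauchy–Schwarz inequality, $nQ(H)\ge R(K)\lambda^2/d$. By (b), the region $\|t\|>\gamma^{1/4}$ contributes at most $C\lambda^2\gamma^{1/2}=o(\lambda^2)$ to $nQ(H)$. Since $K$ is a density, $1-\psi(t)\ge c\min(\|t\|^2,1)$. For $\|t\|\le\gamma^{1/4}$ this yields

$$1-\psi(H^{1/2}t)\ge c\,t^THt\,\min(1,\lambda^{-1}\gamma^{-1/2}).$$

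Therefore $C\ge nB(H)\ge c\min(\lambda^2,1/\gamma)$. As $\gamma=o(1)$, we obtain $\lambda\le C$. ∎

Let $G_H=K_H*K_H$, and let $\dot K_H[A]$, $\dot G_H[A]$ be the derivatives with respect to $H$ in the direction $A$. Put $N(g)=\|g\|_2+\int(1+\|x\|^2)|g|\,dx$, and write $\hat g$ for the Fourier transform of $g$.

**Lemma 2.** *For fixed $a$ and $H\in\mathcal K(a)$,*

$$N(\dot K_H[A])+\|\dot K_H[A]\|_\infty\le C\|A\|,\qquad N(\dot K_H[A]-\dot K_I[A])\le C\|A\|\,\|H-I\|^{1/2},$$

*and the same is true for $G_H$. If $g$ is even and $\int g=0$, then*

$$|\hat g(t)|\le2N(g)\min(\|t\|^2,1),\qquad\|g*f\|_2+\|g*f\|_\infty\le CN(g)n^{-1/2}.\tag{8}$$

**Proof.** With $y=H^{-1/2}x$, $r=\|y\|$ and $A'=H^{-1/2}AH^{-1/2}$,

$$\dot K_H[A](x)=-\tfrac12|H|^{-1/2}\left[k(r)\,\mathrm{tr}A'+k'(r)\,y^TA'y/r\right].\tag{9}$$

The first bound follows from (ii). If no exceptional point of $k$ lies between $\|x\|$ and $r$, the difference in the second bound is at most $C\|A\|\,\|H-I\|(1+\|x\|)^{-d-4}$. The other $x$ lie in a fixed ball and form a set of volume $O(\|H-I\|)$, on which the difference is $O(\|A\|)$. For $G_H$ use $\dot G_H=2K_H*\dot K_H$ and $N(g*g')\le2N(g)N(g')$.

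The formula $\hat g(t)=\int(\cos t^Tx-1)g\,dx$ gives the first part of (8), and then (5) gives the $L^2$ bound. Finally,

$$\|g*f\|_\infty^2\le C\int\hat g^2\max(\|t\|^{-4},1)\,dt\int\|t\|^4d\nu\le CN(g)^2/n.\qquad∎$$

We use the Hoeffding decomposition $T(g)=\mathrm ET(g)+2L(g*f)+U(g)$. Here $L(u)=n^{-1}\sum_ju(X_j)-\int uf$, and $U(g)$ is the $U$-statistic with the degenerate kernel

$$g(x-y)-(g*f)(x)-(g*f)(y)+\mathrm ET(g).$$

**Lemma 3.** *Let a nonrandom family of bounded square integrable functions $u$, or of such even functions $g$, have an $n^{-2}$-net of at most $n^C$ elements in the norm $\|\cdot\|_2+\|\cdot\|_\infty$. Then on a good event, for the whole family,*

$$n|L(u)|\le C\ell\left(n^{2/5}\|u\|_2+n^{1/10}\|u\|_\infty\right)+C/n,$$

$$n|U(g)|\le C\ell\left(\rho^{1/2}\|g\|_2+n^{-1/2}\|g\|_\infty\right)+C/n.$$

**Proof.** Write $f=f_1+f_2$, where $f_1$ contains the frequencies $\|t\|\le1$. By (5), $\|f_2\|_2\le Cn^{-1/2}$ and, with $s=n^{-1/5}$,

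$$\|f_1\|_\infty\le Cs^d+Cn^{-1/2}\Big(\int_s^1r^{d-5}dr\Big)^{1/2}\le Cn^{-1/5}.$$

Hence

$$\int u^2f\le Cn^{-1/5}\|u\|_2^2+Cn^{-1/2}\|u\|_2\|u\|_\infty\le Cn^{-1/5}\|u\|_2^2+Cn^{-4/5}\|u\|_\infty^2.$$

For one $u$, Bernstein's inequality now gives the first bound with probability at least $1-2e^{-\log^2n}$.

For the second bound we use the following weak form of the exponential inequality for $U$-statistics (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003). There is an absolute constant $C_0$ such that, for every bounded symmetric degenerate kernel $v$ and every $x\ge1$,

$$\mathrm P\Big(\Big|\sum_{i\ne j}v(X_i,X_j)\Big|>C_0x^2\big[n(\mathrm Ev^2)^{1/2}+\sqrt n\,\|v\|_\infty\big]\Big)\le C_0e^{-x}.$$

In our case $\|v\|_\infty\le4\|g\|_\infty$. The density of $X_1-X_2$ is at most $\rho$, so $\mathrm Ev^2\le\rho\|g\|_2^2$. Take $x=\log^2n$.

It remains to apply the union bound on the net and use $|L(u)|\le2\|u\|_\infty$ and $|U(g)|\le4\|g\|_\infty$. ∎

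Every family used below is indexed by one or two matrices from a set $\mathcal K(n^C)$, and is Hölder continuous in them with constant $n^{O(1)}$; for kernels this follows from (9). So the required nets exist.

The next lemma makes it unnecessary to restrict the range of minimization. Put $w(H)=|H|^{1/2}\min(1,\lambda_H^{1/2})$, where $\lambda_H$ is the smallest eigenvalue of $H$.

**Lemma 4.** *For every integer $j\ge d$, all $n\ge n_1(j,d,K)$ and all $s>0$,*

$$\mathrm P\big(\mathrm{CV}(H)\le0\text{ and }w(H)\le s\text{ for some }H\big)\le C_j(n^{d+9}s)^j.$$

**Proof.** If $\mathrm{CV}(H)\le0$, then $V(H)\le2T(K_H)$, that is,

$$\sum_{i<l}K(H^{-1/2}(X_i-X_l))\ge R(K)(n-1)/4.$$

Since $K$ is bounded and $n^2k(n)\to0$, at least $cn$ pairs satisfy $\|H^{-1/2}(X_i-X_l)\|\le n$. The graph formed by these pairs has at least $c\sqrt n$ nonisolated vertices. For large $n$ it therefore contains a forest with $2d+2j$ edges.

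Among the differences corresponding to these edges, choose $d$ forming a matrix $F$ with the largest absolute determinant. Almost surely $F$ is nonsingular. By Cramer's rule, all $2d+2j$ differences belong to $\Pi=F[-1,1]^d$.

The set $\Pi$ lies in the ellipsoid $\|H^{-1/2}x\|\le dn$. So it has volume at most $Cn^d|H|^{1/2}$ and lies in a slab of width $2dn\lambda_H^{1/2}$. The integral of $f^2$ over a slab is at most its width times $\|f\|_2\|\nabla f\|_2$. The Cauchy–Schwarz inequality and Lemma 1(a) give

$$\sup_x\mathrm P(X\in x+\Pi)\le(Cn^{d+1}s)^{1/2},\tag{10}$$

where $X$ has density $f$ and $\Pi$ is held fixed.

Now fix a forest and $d$ of its edges. This can be done in at most $C_jn^{8j}$ ways. Condition on the observations at the endpoints of these $d$ edges. They determine $\Pi$, and only the case (10) has to be considered. Root each tree and reveal the remaining observations from the roots outwards. At least $2j$ of them must fall into the translate of $\Pi$ centred at an already known parent. The conditional probability of this is at most $(Cn^{d+1}s)^j$. ∎

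**Proof of Theorem 1.** *Step 1: localization.* As $h\to\infty$, $h^d\,\mathrm{CV}(h^2I)\to R(K)-2k(0)<0$, so $\inf\mathrm{CV}<0$. On a sublevel set of CV with a negative level, $|H|$ is bounded. By Lemma 4, $w(H)$ is almost surely bounded away from zero there. Such a set is compact, and so $\tilde H$ exists.

Lemma 4 also shows that $\mathrm Ew(\tilde H)^{-2}\le n^C$. Since $\mathrm{ISE}(H)\le R(K)/w(H)+\rho$, the complement of a good event contributes $O(n^{-2})$ to the risk of any selector lying between $\tilde H/2$ and $2\tilde H$.

The event $w(\tilde H)>n^{-d-10}$ is good. On it, either $|\tilde H|>n^6$, or all eigenvalues of $\tilde H$ lie between two fixed powers of $n$. Hence, for some $b=b(d)\ge4$, all matrices between $\tilde H/2$ and $2\tilde H$ belong to

$$\mathcal G=\mathcal K(n^b)\cup\{H:|H|\ge n^4\}.$$

All bounds for random quantities below hold on a good event.

*Step 2: a global bound.* Put $\theta=1-1/n$ and $b_H=\theta K_H*f-f$. Since $R(f_n)=V(H)+\theta T(G_H)$,

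$$\zeta(H):=n[\mathrm{ISE}(H)-\mathrm{MISE}(H)]=nU(\theta G_H)+2nL((\theta G_H-K_H)*f),$$

$$\xi(H):=n[\mathrm{CV}(H)-\mathrm E\,\mathrm{CV}(H)]=nU(\theta G_H-2K_H)+2nL((\theta G_H-2K_H)*f).$$

The argument of $L$ in $\zeta(H)$ equals $K_H*b_H$. In $\xi(H)-\xi(H')$ it equals

$$u_{H,H'}=(K_H-K_{H'})*(b_H+b_{H'}).$$

By (2), each of $\|K_H\|_2^2$, $\|K_H\|_\infty$ and $n\|b_H\|_2^2$ is at most $Cm(H)$. Young's inequality, Lemma 1(a) and Lemma 3 give

$$|\zeta(H)|+|\xi(H)-\xi(I)|\le C\delta\,m(H)\tag{11}$$

on $\mathcal K(n^b)$. If $|H|\ge n^4$, then $\|K_H\|_\infty\le Cn^{-2}$, so $\xi$, $\zeta$ and $m$ differ by $O(1/n)$ from their values at $n^4I$. Thus (11) holds on $\mathcal G$.

Suppose $H\in\mathcal G$ and $n\,\mathrm{CV}(H)\le n\,\mathrm{CV}(I)+s$, where $0\le s\le1$. By (11), $m(H)\le m(I)+s+C\delta m(H)$. Therefore

$$m(H)\le C,\qquad n\,\mathrm{ISE}(H)\le n\,\mathrm{MISE}(I)+s+C\delta.\tag{12}$$

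This applies to $\tilde H$ with $s=0$. If (4) fails, then $\delta=o(\gamma)$, and (3) follows because $\Lambda(f)\ge0$. From now on assume (4). Then $\tilde H\in\mathcal K(a)$ by Lemma 1(d), and we may take $a\ge4$.

*Step 3: local expansions.* Define random linear forms

$$Z[A]=nU(\theta\dot G_I[A]-2\dot K_I[A]),$$

$$W[A]=nU(\theta\dot G_I[A])+2nL((\theta\dot G_I[A]-\dot K_I[A])*f).$$

By Lemmas 1–3, $\|Z\|\le C\ell\gamma^{1/2}$ and $\|W\|\le C\delta$.

Let $H,H'\in\mathcal K(a)$, $\Delta=\|H-H'\|$ and $r=\max(\|H-I\|,\|H'-I\|)$. The remainder $g=K_H-K_{H'}-\dot K_I[H-H']$ is even and has zero integral. By Lemma 2, $N(g)\le C\Delta r^{1/2}$ and $\|g\|_\infty\le C\Delta$. The same holds for $G_H$. Taking $H'=I$ and using (8) and Lemma 3, we obtain

$$|\zeta(H)-\zeta(I)-W[H-I]|\le C\delta\|H-I\|^{3/2}+C\ell n^{-1/2}.\tag{13}$$

For $\xi$ the whole term containing $L$ is small. Indeed, $\|u_{H,H'}\|_\infty\le C\Delta n^{-1/2}$, and by (8) and Lemma 1(b),

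$$\|u_{H,H'}\|_2^2\le C\Delta^2\int[\min(\|t\|^8,1)+n^{-2}]\,d\nu\le C\Delta^2\gamma/n.$$

Since $n^{-1/10}\le C\gamma^{3/10}$, Lemma 3 yields

$$|\xi(H)-\xi(H')-Z[H-H']|\le C\ell\Delta(\gamma^{1/2}r^{1/2}+\gamma^{3/4})+C/n.\tag{14}$$

Put $\Phi(H)=n[\mathrm{AMISE}(H)-\mathrm{AMISE}(I)]$. On $\mathcal K(a)$ the function $|H|^{-1/2}$ is strongly convex, and $nQ$ is a nonnegative quadratic form with bounded coefficients. Hence

$$c\|H-I\|^2\le\Phi(H)\le C\|H-I\|^2,\tag{15}$$

and the gradient of $\Phi(I+A)-\frac12M(A)$ is $O(\|A\|^2)$. Up to additive constants, $n\,\mathrm{CV}=\Phi-\Gamma+\xi$ and $n\,\mathrm{ISE}=\Phi-\Gamma+\zeta$.

Let $\tilde A=\tilde H-I$, and let $A^*$ minimize $\frac12M(A)+Z[A]$. The inequality $\mathrm{CV}(\tilde H)\le\mathrm{CV}(I)$, together with (14), (15) and Lemma 1(c), gives $c\|\tilde A\|^2\le C\ell\gamma^{1/2}\|\tilde A\|+C/n$. Thus

$$\|\tilde A\|+\|A^*\|\le C\ell\gamma^{1/2}=o(1).\tag{16}$$

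In the same way, $\mathrm{CV}(\tilde H)\le\mathrm{CV}(I+A^*)$ now gives

$$\tfrac12M(\tilde A-A^*)\le C\ell^2\gamma^{3/4}\|\tilde A-A^*\|+C/n,$$

so $\|\tilde A-A^*\|\le C\ell^2\gamma^{3/4}$. Using (13) and Lemma 1(c), we arrive at

$$n[\mathrm{ISE}(\tilde H)-\mathrm{ISE}(I)]=\tfrac12M(A^*)+W[A^*]+O(\ell^3\gamma^{5/4}+\ell^3n^{-1/10}\gamma^{3/4}).\tag{17}$$

The remainder is $O(\ell^3\gamma^{21/20})$, which is $o(\gamma)$ by (4).

*Step 4: the expectation.* The left side and the main term of (17) have second moments at most $n^C$, so the complement of the good event is negligible. In an $M$-orthonormal basis the main term equals

$$\sum_jZ[A_j]\left(\tfrac12Z[A_j]-W[A_j]\right).$$

The statistics $L$ and $U$ are uncorrelated. The expectation of the $j$-th summand is therefore $n^2\mathrm E\,U(g_1)U(g_2)$, where

$$\hat g_1=(\theta\psi-1)\,t^TA_j\nabla\psi,\qquad\hat g_2=-\tfrac12(\theta\psi+1)\,t^TA_j\nabla\psi.$$

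By (8), the centring terms in the degenerate kernels change the expectation of their product by $O(1/n)$. The density of $X_1-X_2$ is $\int\cos(t^Tx)\,d\nu=\rho+O(\|x\|^2n^{-1/2})$ by Lemma 1(a). Consequently

$$n^2\mathrm E\,U(g_1)U(g_2)=2\rho\int g_1g_2+O(n^{-1/2})=\rho J(A_j)+O(n^{-1/2}).$$

Summing over $j$, we get $n[\mathrm E\,\mathrm{ISE}(\tilde H)-\mathrm{MISE}(I)]=\Lambda(f)\rho+o(\gamma)$. This proves both assertions. ∎

The term $\Lambda(f)R(f)/n$ can be removed. Put $\eta=n^{-1/56}$ and $\tau=n^{-1/12}$. Let $\varphi_n$ be the empirical characteristic function, and let

$$\hat Q(H)=\frac1{(2\pi)^d}\int_{t^T\tilde Ht\le\eta^2}(t^THt)^2\,\frac{n|\varphi_n(t)|^2-1}{n-1}\,dt.$$

Let $\check H$ be a measurable minimizer of $\frac14\hat Q(H)+V(H)$ over $\tilde H/2\le H\le2\tilde H$. We keep this matrix unless cross-validation clearly rejects it:

$$\hat H=\begin{cases}\check H&\text{if }\ \mathrm{CV}(\check H)\le\mathrm{CV}(\tilde H)+\tau V(\tilde H),\\ \tilde H&\text{otherwise.}\end{cases}$$

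This rule is affine equivariant and uses nothing but the sample.

**Theorem 2.** *Let condition* (ii) *hold. There exist $n_0$ and $\varepsilon_n\to0$, depending only on $d$ and $K$, such that for all $n\ge n_0$ and all $f$ satisfying* (i),

$$\mathrm E\,\mathrm{ISE}(\hat H)\le\min_H\mathrm{AMISE}(H)-(1-\varepsilon_n)D_n(f).$$

**Proof.** We must show that $n\,\mathrm E\,\mathrm{ISE}(\hat H)\le n\,\mathrm{MISE}(I)+o(\gamma)$. By Step 1 it suffices to work on a good event. Since $nV(\tilde H)\le C$, (12) applies to $\hat H$ with $s=C\tau$. If (4) fails, then $\tau=o(\gamma)$, and we are done.

Assume (4). By (16), $\tilde H\in\mathcal K(2)$. Hence $\check H\in\mathcal K(4)$, and $I$ is admissible in the definition of $\check H$.

For $P\in\mathcal K(2)$, let $\hat g$ be a monomial of degree four multiplied by the indicator of $\{t^TPt\le\eta^2\}$. The coefficients of $\hat Q$ are fixed multiples of the statistics $T(g)$ at $P=\tilde H$. We have $\|g\|_2+\|g\|_\infty\le C\eta^4$. Since $\hat g$ vanishes outside the unit ball, Lemma 1(b) gives $\|g*f\|_\infty\le C\|g*f\|_2\le C(\gamma/n)^{1/2}$. By Lemma 3, uniformly in $P$,

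$$n\Big|T(g)-\int\hat g\,d\nu\Big|\le C\ell\eta^4\gamma^{1/2}.$$

By Lemma 1(b), removing the indicator changes $n\int\hat g\,d\nu$ by at most $C\gamma\eta^{-2}$. So all coefficients of the quadratic form $n(\hat Q-Q)$ are $O(\beta)$, where

$$\beta=\gamma\eta^{-2}+\ell\eta^4\gamma^{1/2}.$$

Comparing $\check H$ with $I$ gives $\Phi(\check H)\le C\beta\|\check H-I\|$, and therefore $\|\check H-I\|\le C\beta$. By (13), (15) and Lemma 1(c),

$$n[\mathrm{ISE}(\check H)-\mathrm{ISE}(I)]\le C(\beta^2+\gamma\beta+\delta\beta+\ell n^{-1/2}).$$

The right side is $o(\gamma)$. Indeed, $cn^{-1/3}\le\gamma\le Cn^{-1/13}$, so

$$\beta^2/\gamma\le Cn^{1/14-1/13}+C\ell^2n^{-1/7},\qquad\delta\beta/\gamma\le\ell n^{1/28-1/10}+C\ell^2n^{1/6-6/35}.$$

Finally, suppose $\check H$ is rejected. Then $n[\mathrm{CV}(\check H)-\mathrm{CV}(\tilde H)]\ge c\tau$, and (11) gives $n[\mathrm{ISE}(\check H)-\mathrm{ISE}(\tilde H)]\ge c\tau-C\delta>0$. In both cases $\mathrm{ISE}(\hat H)\le\mathrm{ISE}(\check H)$, and it remains to take expectations. ∎

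**Corollary.** *Under condition* (ii), *$\hat H$ has property* (P) *in every dimension. More precisely, there are $c>0$ and $n_0$, depending only on $d$ and $K$, such that for $n\ge n_0$ and all $f$ satisfying* (i),

$$\mathrm E\,\mathrm{ISE}(\hat H)\le(1-cn^{-1/3})\min_H\mathrm{AMISE}(H).$$

*If $f$ also has a covariance matrix $\Sigma_f$, then for all $H$ simultaneously*

$$\mathrm E\,\mathrm{ISE}(\hat H)<\mathrm{AMISE}(H)-\frac{C(d)}{n|2(\Sigma_f+H)|^{1/2}},\qquad C(d)=\frac1{(2\pi)^d}\int(1-\|t\|^2)_+dt.\tag{18}$$

Both inequalities follow from Theorem 2 and Lemma 1(b). For (18), note that $D_n(f)\ge(1-o(1))R(f)/n$, and that $|\varphi(t)|^2\ge1-t^T\Sigma_ft$ implies

$$R(f)\ge C(d)|\Sigma_f|^{-1/2}\ge2^{d/2}C(d)|2(\Sigma_f+H)|^{-1/2}.$$

The right side of (18) is the bound of Ushakov and Ushakov (2009) for $\mathrm{MISE}(H)$. Thus one data-driven estimator satisfies their bound even at the best $H$.

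## 3. Some special cases

We return to ordinary cross-validation. For $d=1$ we have $M(1)=5R(K)/4$. By the Parseval identity and integration by parts, $\Lambda(f)$ is then the constant

$$\Lambda_K=\frac4{5R(K)}\int x^2\left[K'(x)^2-\tfrac14(K*K)'(x)^2\right]dx,$$

which is unchanged by rescaling $K$.

**Theorem 3.** *Let condition* (ii) *hold. If $d\ge3$, or if $\sup_f\Lambda(f)<1$, then $\tilde H$ has property* (P). *If $d=1$ and $\Lambda_K>1$, then for every $f$ with a square integrable third derivative, $\tilde H$ violates* (1) *for all sufficiently large $n$.*

**Proof.** The right side of (3) equals

$$\mathrm{AMISE}(H_0)-(1-\varepsilon_n)D_n(f)+\Lambda(f)R(f)/n.$$

By Lemma 1, the ratio $R(f)/(nD_n(f))$ is at most $1+o(1)$ in every dimension, and at most $Cn^{1/3-3/7}$ if $d\ge3$. This proves the first assertion.

Now let $d\le2$, and let $f$ be fixed, with square integrable third derivatives. Then $H_0$ is a fixed matrix times $n^{-2/(d+4)}$. By (6) and (7), $D_n(f)=O(1/n)$, so (4) holds for large $n$. Theorem 1 and dominated convergence give

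$$n[\mathrm E\,\mathrm{ISE}(\tilde H)-\mathrm{AMISE}(H_0)]=(\Lambda(f)-1)R(f)-n\int q(\|H_0^{1/2}t\|)\,d\nu+o(1),\tag{19}$$

where the remainder may now depend on $f$. For $d=1$ the term containing $q$ tends to zero by (7). ∎

Consider now the two usual restricted parametrizations, diagonal matrices and matrices $h^2I$.

**Theorem 4.** *Theorems 1–3 remain valid when all minimizations are restricted to diagonal matrices, or to matrices $h^2I$, and $\Lambda(f)$ is computed from a basis of the corresponding linear space. In particular, with the normal kernel and a single smoothing parameter, cross-validation has property* (P) *in every dimension, the minimum in* (1) *being taken over $h$.*

**Proof.** The substitution $H\to H_0^{-1/2}HH_0^{-1/2}$ preserves each family. Identity (5) holds for $A$ in the corresponding linear space, and only such $A$ are needed. The comparison matrices $I$, $n^4I$, $h^2I$ and $I+A^*$ belong to the family. So the proofs are unchanged.

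For the normal kernel, $\nabla\psi=-t\psi$, and the formula for fourth normal moments gives

$$J(A)=\tfrac14R(K)(1-2^{-2-d/2})S(A).\tag{20}$$

With a single parameter, $M(I)=R(K)d(d+4)/4$ and $S(I)=d(d+2)$. Therefore

$$\Lambda(f)=\frac{d+2}{d+4}(1-2^{-2-d/2})<1.\qquad∎$$

## 4. Examples

The following examples show that in dimensions one and two the answer depends on the kernel and on the parametrization.

**#1. Normal kernel, $d=1$.** Here $\Lambda_K=\frac35(1-2^{-5/2})\approx0.494$, so (P) holds. For a smooth density, cross-validation asymptotically uses up about half of the gap between AMISE and MISE.

**#2. Epanechnikov kernel, $d=1$.** Take $K(x)=\frac34(1-x^2)_+$. Then $R(K)=3/5$ and $\int x^2K'^2=9/10$. On $[0,2]$,

$$(K*K)(x)=\tfrac3{160}(32-40x^2+20x^3-x^5),$$

which gives $\int x^2(K*K)'^2=138/385$. Hence

$$\Lambda_K=\frac43\left(\frac9{10}-\frac{69}{770}\right)=\frac{416}{385}>1.$$

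For every $f$ with a square integrable third derivative, the risk of cross-validation exceeds the minimal AMISE by $(31/385+o(1))R(f)/n$.

**#3. Normal kernel, $d=2$, full matrix.** Let

$$f(x)=\frac5\pi(1-\|x\|^2)_+^4.$$

By symmetry, $H_0=h^2I$ and $Q(A)/Q(I)=S(A)/8$. Thus $M=\frac38R(K)S$, while $J=\frac7{32}R(K)S$ by (20). The space of symmetric matrices has dimension three, so $\Lambda(f)=7/4$.

Put $\nu_j=\int\|t\|^jd\nu$. Inside the unit disc, $\nabla^2f=\frac{80}\pi(1-\|x\|^2)^2(4\|x\|^2-1)$, and

$$R(f)=\frac{25}{9\pi},\qquad\nu_4=\int(\nabla^2f)^2=\frac{3840}{7\pi},\qquad\nu_6=\int\|\nabla(\nabla^2f)\|^2=\frac{15360}\pi.$$

Further, $nh^6\nu_4=2R(K)=1/(2\pi)$, and $q(r)\sim r^6/8$ as $r\to0$. By (19),

$$n\left[\mathrm E\,\mathrm{ISE}(\tilde H)-\min_H\mathrm{AMISE}(H)\right]\to\frac34\cdot\frac{25}{9\pi}-\frac{\nu_6}{16\pi\nu_4}=\frac1{3\pi}>0.$$

Together with #1 and Theorem 3, this proves that *cross-validation over all bandwidth matrices with the normal kernel has property* (P) *if and only if $d\ne2$.*

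## 5. Conclusions

The minimum of AMISE is usually regarded as an approximation to an ideal risk, available only when the density is known. For kernels satisfying (ii), it is also a strict upper bound for the risk of a fully data-driven estimator, from a sample size that does not depend on the density. For $d\ge3$ ordinary cross-validation suffices. For $d\le2$ the cost of cross-validation can exceed the gap between AMISE and MISE, and Theorem 2 removes this cost.

Unlike in the case of a nonrandom bandwidth, some restriction on $n$ is needed, at least for equivariant rules. If $d=1$ and $n=2$, an affine equivariant bandwidth is $h=c|X_1-X_2|$, and its risk is infinite because $\mathrm E|X_1-X_2|^{-1}=\infty$. Our proofs give no practically useful value of $n_0$. They also leave open whether cross-validation has property (P) when $\Lambda_K=1$, or for the normal kernel with diagonal matrices in dimension two.
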